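# Optimally Sparse Frames for Noisy Generalized Phase Retrieval and Low-Rank Matrix Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noisy generalized phase retrieval (NGPR) asks for a signal $x_0\in\mathbb K^d$ given $y_k=x_0^*A_kx_0+\eta_k$, $k\in[n]$. Chen and Ng proved that, for dense sub-Gaussian $A_k$, empirical $\ell_2$ risk minimization (ERM) has error $O(\|\eta\|\sqrt d/n)$ for any fixed noise vector, biased or not. The much cheaper rank-1 frame has no such guarantee. We ask how many nonzero entries per matrix the guarantee requires, and show that the answer is $\Theta(d)$, the storage cost of a rank-1 matrix. Our frame consists of symmetrized, randomly signed partial permutation matrices. For every $r\le d$, it has the rank-$r$ restricted isometry property (RIP) with $n=O(rd)$ measurements. Earlier RIP results for matrices this sparse lose powers of $\log d$. As a consequence, every second-order critical point of the rank-$r$ risk has error $O(\|\eta\|\sqrt{rd}/n)$, over $\mathbb R$ and over $\mathbb C$. Two lower bounds show that the sparsity is optimal up to a constant.

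## 1 Introduction

Throughout, $\mathbb K$ is the real or complex field, and $\mathcal H_d$ is the space of self-adjoint $d\times d$ matrices over $\mathbb K$. A *frame* is a list $A_1,\dots,A_n\in\mathcal H_d$, with measurement operator $\mathcal A(X)=(\langle A_k,X\rangle)_{k\in[n]}$. We observe
$$y=\mathcal A(X_0)+\eta,\qquad X_0=U_0U_0^*,\quad U_0\in\mathbb K^{d\times r},\quad \eta\in\mathbb R^n.\tag{1.1}$$
The case $r=1$ is NGPR, and standard phase retrieval is the further special case $A_k=\alpha_k\alpha_k^*$. ERM estimates $X_0$ by $\widehat U\widehat U^*$, where $\widehat U$ minimizes
$$f(U)=\tfrac12\|\mathcal A(UU^*)-y\|^2,\qquad U\in\mathbb K^{d\times r}.\tag{1.2}$$

For a dense sub-Gaussian frame with $n=\Omega(rd)$, and any $\eta$ independent of it, Chen and Ng [4] obtained
$$\|\widehat U\widehat U^*-X_0\|_F=O\Big(\|\eta\|\frac{\sqrt{rd}}n\Big)\quad\text{simultaneously for all }X_0.\tag{1.3}$$
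So ERM is consistent even under a constant bias, whereas with Gaussian rank-1 measurements it is not [10]. Chen and Ng describe this as a trade-off: the full-rank frame is more robust, but takes about $d$ times more storage and computation.

This paper asks whether that price must be paid. *How sparse can a frame be if (1.3) is to hold with $O(rd)$ measurements, with no loss in either order?* We find that the matrices must have average rank proportional to $d$, but need only $O(d)$ nonzero entries each.

### 1.1 Related Works and Our Contributions

#### 1.1.1 Generalized Phase Retrieval

The proof of (1.3) uses a lower isometry bound on low-rank matrices and the estimate $\|\sum_k\eta_kA_k\|=O(\sqrt d\,\|\eta\|)$. In [4], both come from sub-Gaussian concentration, which sparse matrices lack. Later work makes the rank-1 frame more robust by changing the estimator, for example by differencing the samples [1] or using the Huber loss [9].

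We keep the estimator and change the frame. Theorem 3 proves (1.3) for a frame with at most $2d$ nonzero entries per matrix, and Theorem 4 shows that this order cannot be reduced.

#### 1.1.2 Low-Rank Matrix Recovery

Recht, Fazel and Parrilo [20] introduced the low-rank RIP and pointed out the storage cost of dense ensembles. Candès and Plan [2] proved that dense sub-Gaussian frames have the RIP at the optimal order $n=O(rd)$.

The closest sparse result we know is due to Liu [16]. Pauli matrices have $d$ nonzero entries, and $O(rd\log^6d)$ random ones satisfy the RIP. Some loss is unavoidable for that family, since $\Omega(d\log d)$ Pauli measurements are needed already in rank one [8]. The general theory of sparse embeddings [21] also carries logarithmic factors. Fast Johnson–Lindenstrauss transforms [11, 15] address a different resource: they can be applied quickly, but their measurement matrices are dense.

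Our main result, Theorem 1, gives the RIP with $O(rd)$ measurements and $O(d)$ nonzero entries per measurement, for all $r\le d$. To our knowledge this is new even for bounded rank.

#### 1.1.3 Sparse Random Matrices and Tensors

We use the separation into light and heavy terms of Kahn and Szemerédi [6]. Lucca and Pesenti [17] and Zhou and Zhu [23] recently removed logarithms from norm bounds for sparse random tensors, and Tikhomirov [22] developed the Kahn–Szemerédi method for sparse subspace embeddings. A tensor norm bound is an upper estimate on rank-one inputs. We need a two-sided estimate with the right dependence on $r$.

We obtain it from a truncated energy martingale and a bound on what the truncation leaves out. The second step replaces a union bound over rank-$r$ matrices by an online prediction argument. Deriving tail bounds from regret bounds follows Rakhlin and Sridharan [19], and the log-determinant regularizer is borrowed from Christiano [5].

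### 1.2 Summary

| Frame | Measurements | Nonzero entries per matrix | ERM error for fixed $\eta$ |
|---|---|---|---|
| rank-1 sub-Gaussian [4] | $O(rd)$ | $d^2$, given by $d$ numbers | $O\big(\Vert\eta\Vert_\infty\sqrt{rd/n}+\sqrt r\,\lvert\mathbf 1^\top\eta\rvert/n\big)$ |
| dense sub-Gaussian [2, 4] | $O(rd)$ | $d^2$ | $O(\Vert\eta\Vert\sqrt{rd}/n)$ |
| Pauli [16] | $O(rd\log^6d)$ | $d$ | not treated there |
| this paper | $O(rd)$ | at most $2d$ | $O(\Vert\eta\Vert\sqrt{rd}/n)$ |

**Outline.** Section 2 sets up a martingale inequality and a multiscale net. Section 3 defines the frame and proves the RIP, the error bound and the lower bounds. Section 4 concludes. The technical lemmas are proved in the appendices.

## 2 Notations and Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{nu}$ for the nuclear norm. The inner product is $\langle A,B\rangle=\operatorname{Tr}(A^*B)$. The real and imaginary parts of $X$ are $X^{\mathcal R}$ and $X^{\mathcal I}$, and $\operatorname{nnz}(X)$ is its number of nonzero entries. The letters $C,C_i$ denote absolute constants. All may change between occurrences, except $C_0$ in Lemma 3 and $C_*$ in Lemma 4.

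A *line* is a row or column of the array $[d]\times[d]$, so there are $2d$ lines. The letter $i$ always denotes a row, $j$ a column, and $a$ a line of either kind. For an integer $s$ fixed in Section 3.1, a *triple* is an element $g=(i,j,t)$ of $[d]\times[d]\times[s]$, and $X_g$ means $X_{ij}$.

### 2.2 A Martingale Inequality

The following is a form of the Bennett–Freedman inequality.

**Lemma 1.** *Let $(Y_u)$ be a finite martingale difference sequence with $|Y_u|\le\theta$, and let $v_u\ge\mathbb E[Y_u^2\mid\mathcal F_{u-1}]$. For $R\ge e$ and $x>0$,*
$$\mathbb P\Big(\sum_uY_u>\frac R\theta\sum_uv_u+\theta x\Big)\le R^{-x}.$$

*Proof.* We may take $v_u$ to be the conditional variance. For $\lambda=(\log R)/\theta$,
$$\mathbb E[e^{\lambda Y_u}\mid\mathcal F_{u-1}]\le1+(e^{\lambda\theta}-1-\lambda\theta)v_u/\theta^2\le\exp(Rv_u/\theta^2).$$
Apply Markov's inequality to the supermartingale $\exp\sum_u(\lambda Y_u-Rv_u/\theta^2)$, and use $\log R\ge1$. $\square$

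### 2.3 A Multiscale Net

In this subsection $d\ge2$, and $r$ is a power of two with $2\le r\le2d$. Let $\mathcal N_r$ be the set of families $z=(z_a)$, indexed by the lines, such that
$$z_a\in\frac1{40\sqrt{rd}}\mathbb Z^r,\qquad\sum_a\|z_a\|^2\le1,\qquad\|X(z)\|_F\le1,\quad\text{where } X(z)_{ij}=\sqrt r\,z_i^\top z_j.$$

**Lemma 2.** *If $X\in\mathbb R^{d\times d}$ has rank at most $r$ and $\|X\|_F=1$, then $\|X-4X(z)\|_F\le1/20$ for some $z\in\mathcal N_r$.*

Let $L$ be the least integer with $4^L\ge d$. For every integer $\ell\le L$, possibly negative, put $\omega_\ell=4^{-\ell}$ and $R_\ell=4^{L-\ell+1}$. Then
$$R_\ell\ge4,\qquad4d\omega_\ell\le R_\ell\le16d\omega_\ell,\qquad R_m\le R_\ell^{1+\ell-m}\quad(m\le\ell).\tag{2.1}$$

Fix $z\in\mathcal N_r$ and write $X=X(z)$. Let $\mu_a$ be the maximum of $\|z_a\|^2$ and the squared entries of $X$ on line $a$. The *level* $\ell_a$ is the largest $\ell\in\{0,\dots,L\}$ with $\omega_\ell\ge\mu_a$. Since $\omega_{\ell_a}\le4\mu_a+1/d$ and $\sum_a\mu_a\le3$,
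$$\sum_a\omega_{\ell_a}\le14.\tag{2.2}$$

For $0\le\ell\le L$, the *block* $G_\ell$ consists of the triples with $\max(\ell_i,\ell_j)=\ell$. Let $X^{(\ell)}$ keep the corresponding entries of $X$ and be zero elsewhere, so that $\sum_\ell\|X^{(\ell)}\|_F^2\le1$. With $w_g=\omega_{\min(\ell_i,\ell_j)}$, we have
$$X_g^2\le\omega_\ell\quad\text{and}\quad X_g^2\le r\omega_\ell w_g\qquad(g\in G_\ell).\tag{2.3}$$

The *$\ell$-pattern* of $z$ lists the pairs $(a,\ell_a)$ with $\ell_a\le\ell$. The *$\ell$-profile* also records $z_a$ for these lines. The pattern determines $G_0,\dots,G_\ell$, and the profile determines $X^{(0)},\dots,X^{(\ell)}$. We measure the complexity of a pattern by
$$H_\ell=\sum_{a:\,\ell_a\le\ell}(1+\ell-\ell_a)+\frac1{\omega_\ell R_\ell}+1+\ell.$$

**Lemma 3.** *Every $z\in\mathcal N_r$ satisfies $\sum_{\ell=0}^L\omega_\ell H_\ell\le C$. Moreover, for each $\ell$,*
$$\sum_{\ell\text{-patterns}}R_\ell^{-14H_\ell}\le(4d)^{-14},\qquad\sum_{\ell\text{-profiles}}R_\ell^{-C_0rH_\ell}\le(4d)^{-14}.$$

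Lemmas 2 and 3 are proved in Appendix A.

## 3 Main Results

### 3.1 The Matching Frame and Its Restricted Isometry

Let $d\ge2$, $n\ge5d$ and $s=\lfloor n/(5d)\rfloor$. We call the elements of $[n]$ *colors*, and partition them into *palettes* $K_1,\dots,K_s$ with $5d\le|K_t|<10d$. A coloring of $[d]\times[d]$ is *proper* if no color occurs twice on a line.

**Assumption 1.** *For each $t\in[s]$, the map $(i,j)\mapsto c_{(i,j,t)}\in K_t$ is a uniformly random proper coloring. The signs $\varepsilon_g\in\{\pm1\}$ are uniform. The $s$ colorings and all the signs are independent.*

Define
$$B_k=\sum_{g=(i,j,t):\,c_g=k}\varepsilon_g\,e_ie_j^\top,\qquad\mathcal B(X)=(\langle B_k,X\rangle)_{k\in[n]}.$$
Each $B_k$ is a signed partial permutation matrix. The *matching frame* is
$$A_k=\frac12\sqrt{\frac ns}\Big[(B_k+B_k^\top)+\mathbf i\,(B_k-B_k^\top)\Big],\tag{3.1}$$
with the imaginary part omitted when $\mathbb K=\mathbb R$. Thus $\operatorname{nnz}(A_k)\le2d$. The palettes are large enough for the colorings to be sampled efficiently, to any accuracy, by Jerrum's Markov chain [12].

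The proofs use only two properties of the ensemble.

**(P1)** A given line and a given color occur together in at most one triple. Hence, by (2.2), for all $z\in\mathcal N_r$ and $h\in\mathbb R^n$,
$$\sum_gw_gh_{c_g}^2\le14\|h\|^2.\tag{3.2}$$

**(P2)** Let $g=(i,j,t)$, and let $F$ be a fixed set containing at most $2d$ colors of $K_t$. Condition on the colors and signs of all other triples, and on $c_g\notin F$. Then $\varepsilon_g$ is uniform and independent of $c_g$, and $c_g$ takes each value with probability at most $1/d$. Indeed, $c_g$ is uniform on at least $5d-2(d-1)-2d$ colors.

**Theorem 1.** *Under Assumption 1, let $r\in[d]$ and $n\ge C_1rd$. With probability at least $1-d^{-10}$, every $X\in\mathbb R^{d\times d}$ of rank at most $r$ satisfies*
$$\Big|\frac1s\|\mathcal B(X)\|^2-\|X\|_F^2\Big|\le C_2\sqrt{\frac{rd}n\log\frac n{rd}}\;\|X\|_F^2.$$

We build $\mathcal B(X)$ block by block. While a measurement is small relative to the current scale, the changes in its square are small enough for a union bound over profiles. Once it becomes large, we stop tracking it. The next lemma, proved in Appendix B, bounds what such measurements can still receive. Write $D_k^{(\ell)}=\langle B_k,X^{(\ell)}\rangle$. Sums over $\ell$ are always restricted to $0\le\ell\le L$.

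**Lemma 4.** *Let $r$ be as in Section 2.3, and suppose $\Lambda:=\log(s/r)\ge1$. With probability at least $1-(4d)^{-12}$, for all $z\in\mathcal N_r$, all $F\subset[n]$ and all integers $m_k\le L$,*
$$\sum_{k\in F}2^{-m_k}\sum_{\ell\ge m_k}|D_k^{(\ell)}|\le C_*\Big(r+\Lambda\sum_{k\in F}4^{-m_k}\Big).\tag{3.3}$$

*Proof of Theorem 1.* After increasing $r$ by a factor of at most two, we may assume it is as in Section 2.3. Put
$$\Lambda=\log(s/r),\qquad\kappa=\sqrt{\Lambda s/r},\qquad T_\ell=\kappa2^{-\ell}.$$
For large $C_1$ we have $\Lambda\ge1$ and $\kappa\ge2$, and $\Lambda r/s$ is as small as we wish.

**Step 1: a truncated energy.** Let $\phi_\ell(x)=x^2$ for $|x|\le T_\ell$, and $\phi_\ell(x)=2T_\ell|x|-T_\ell^2$ otherwise. Then
$$|\phi_\ell'|\le2\min\{T_\ell,\sqrt{\phi_\ell}\},\qquad0\le\phi_\ell(x+u)-\phi_\ell(x)-\phi_\ell'(x)u\le u^2.\tag{3.4}$$
In particular, $\sqrt{\phi_\ell}$ is 1-Lipschitz.

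Fix $z\in\mathcal N_r$ and $X=X(z)$. Reveal the pairs $(c_g,\varepsilon_g)$ for $G_0,G_1,\dots,G_L$ in turn. Inside a block use lexicographic order, so that the $s$ triples of a cell $(i,j)$ are consecutive. Let $S_k$ be the running sum of $\varepsilon_gX_g$ over the revealed triples of color $k$.

Color $k$ *retires* at the end of the first block $\ell$ that ends with $|S_k|>T_\ell/2$. Call this block $\tau_k$. Until it retires, the *energy* of $k$ during block $\ell$ is $\Phi_k=\phi_\ell(S_k)$. Afterwards, $\Phi_k$ keeps its last value, which exceeds $T_{\tau_k}^2/4$.

A color that survives block $\ell$ has $|S_k|\le T_{\ell+1}$, so passing from $\phi_\ell$ to $\phi_{\ell+1}$ does not change its energy. Hence $\Phi=\sum_k\Phi_k$ changes only when a triple is revealed.

For $g\in G_\ell$, write this change as $X_g^2+W_g$, and let $k=c_g$. With $S_k$ and $\Phi_k$ evaluated just before the step, (3.4) gives
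$$W_g=\varepsilon_gX_g\phi_\ell'(S_k)\,\mathbb 1(k\text{ has not retired})-\zeta_g,\qquad0\le\zeta_g\le X_g^2\,\mathbb 1(\Phi_k>T_\ell^2/4).$$
The last indicator is justified as follows. If $\Phi_k\le T_\ell^2/4$, then $k$ has not retired and $|S_k|\le T_\ell/2$. Since also $|X_g|\le2^{-\ell}\le T_\ell/2$, the step stays in the quadratic range of $\phi_\ell$. It follows that
$$|W_g|\le3\kappa\omega_\ell,\qquad|W_g|\le3|X_g|\sqrt{\Phi_k}.$$

Let $\Phi^{(t)}=\sum_{k\in K_t}\Phi_k$. At most $4\Phi^{(t)}/T_\ell^2$ colors of $K_t$ have energy above $T_\ell^2/4$. By (P2) with $F=\emptyset$, and because $d\omega_\ell\ge1/4$, the step $g=(i,j,t)$ satisfies
$$\big|\mathbb E[W_g\mid\text{past}]\big|\le\frac{16X_g^2\Phi^{(t)}}{\kappa^2},\qquad\mathbb E[W_g^2\mid\text{past}]\le\frac{9X_g^2\Phi^{(t)}}d.\tag{3.5}$$

**Step 2: concentration of the energy.** Stop the process after the first cell that ends with $\Phi>2s$, and set all later $W_g$ to zero. The triples of one cell use different palettes. So the values $\Phi^{(t)}$ in (3.5), summed over that cell, equal the value of $\Phi$ at its start, which is at most $2s$.

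Therefore, over $G_\ell$, the absolute conditional means sum to at most $32s\|X^{(\ell)}\|_F^2/\kappa^2$, and the conditional variances to at most $18s\|X^{(\ell)}\|_F^2/d$. Apply Lemma 1 to the centered variables $\pm W_g$, with $\theta=6\kappa\omega_\ell$, $R=R_\ell$ and $x=C_0rH_\ell$. By (2.1), except with probability $2R_\ell^{-C_0rH_\ell}$,
$$\Big|\sum_{g\in G_\ell}W_g\Big|\le\Big(\frac{32s}{\kappa^2}+\frac{48s}\kappa\Big)\|X^{(\ell)}\|_F^2+6C_0\kappa r\omega_\ell H_\ell.\tag{3.6}$$

Both sides of (3.6) depend on $z$ only through its $\ell$-profile. By Lemma 3, (3.6) holds for all $z$ and $\ell$ with probability at least $1-(4d)^{-13}$. On this event,
$$\Big|\sum_gW_g\Big|\le C(s/\kappa+\kappa r)\le C\sqrt{\Lambda rs}\le s.$$
Since $\sum_gX_g^2\le s$, the terminal energy is at most $2s$, so the process was never stopped. The final energy thus satisfies
$$\big|\Phi-s\|X\|_F^2\big|\le C\sqrt{\Lambda rs},\qquad\sum_{k\text{ retired}}4^{-\tau_k}\le\frac{4\Phi}{\kappa^2}\le\frac{8r}\Lambda.\tag{3.7}$$

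**Step 3: the retired colors.** Assume also the event of Lemma 4. For retired $k$, put $E_k=\sum_{\ell\ge\tau_k}|D_k^{(\ell)}|$. Let $\Gamma=2C_*\Lambda$, and let $F$ be the set of retired colors with $E_k\ge\Gamma2^{-\tau_k}$.

For $k\in F$, choose the integer $m_k$ with $2^{-m_k}\le E_k/\Gamma<2^{1-m_k}$. Then $m_k\le\tau_k$, so the left side of (3.3) is at least $\Gamma\sum_F4^{-m_k}$. Rearranging (3.3) gives $\sum_F4^{-m_k}\le r/\Lambda$. Using (3.7) for the retired colors outside $F$, we get
$$\sum_{k\text{ retired}}E_k^2\le\frac{4\Gamma^2r}\Lambda+\frac{8\Gamma^2r}\Lambda\le C\Lambda r.$$

If $k$ never retires, then $|\langle B_k,X\rangle|=\sqrt{\Phi_k}$. Otherwise, let $S$ be the value of $S_k$ at the start of block $\tau_k$, so that $\phi_{\tau_k}(S)=S^2$. Both $|\langle B_k,X\rangle|$ and $\sqrt{\Phi_k}$ lie within $E_k$ of $|S|$, the latter by the Lipschitz property. Hence $\big|\|\mathcal B(X)\|-\sqrt\Phi\big|\le C\sqrt{\Lambda r}$. Together with (3.7), this gives
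$$\big|\|\mathcal B(X(z))\|^2-s\|X(z)\|_F^2\big|\le C\sqrt{\Lambda rs}\qquad\text{for all }z\in\mathcal N_r.\tag{3.8}$$

**Step 4: removing the net.** Let $Q(X,Y)=\langle\mathcal B(X),\mathcal B(Y)\rangle-s\langle X,Y\rangle$. Let $Q_*$ be the maximum of $|Q(X,X)|$ over matrices of rank at most $r$ with $\|X\|_F=1$.

Polarization gives $|Q(X,Y)|\le Q_*\|X\|_F\|Y\|_F$ when both ranks are at most $r/2$. A matrix of rank at most $2r$ is a sum of four orthogonal matrices of rank at most $r/2$, where orthogonality refers to $\langle\cdot,\cdot\rangle$. So the same bound holds for ranks at most $2r$, with $4Q_*$ in place of $Q_*$.

Take a maximizer $X$ and its approximation $X'=4X(z)$ from Lemma 2. By (3.8),
$$Q_*\le|Q(X',X')|+|Q(X-X',X+X')|\le C\sqrt{\Lambda rs}+4Q_*\cdot\tfrac1{20}\cdot\tfrac{41}{20}.$$
Thus $Q_*/s\le C\sqrt{\Lambda r/s}$. Since $5d\le n/s<10d$, the theorem follows. $\square$

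**Remark 1.** Properness cannot be dropped. With independent colors, $\mathcal B$ is the block sparse Johnson–Lindenstrauss map of Kane and Nelson [14]. Some color then typically occurs $m\asymp\log d/\log\log d$ times in the first row. The rank-one matrix carrying the corresponding signs has $\|\mathcal B(X)\|^2\ge m\|X\|_F^2$, which rules out the RIP when $n=O(d)$.

### 3.2 NGPR and Matrix Sensing with Arbitrary Noise

The second ingredient of (1.3) is the noise estimate. The matrix Khintchine inequality would lose a factor $\sqrt{\log d}$ here, and the multiscale net avoids this loss.

**Theorem 2.** *Under Assumption 1, fix $\eta\in\mathbb R^n$. With probability at least $1-d^{-10}$,*
$$\Big\|\sum_k\eta_kA_k\Big\|\le C\sqrt d\,\|\eta\|.$$

*Proof.* Assume $\|\eta\|=1$, and let $N=\sum_k\eta_kB_k$. By (3.1), it suffices to show $\|N\|\le C$. For $z\in\mathcal N_2$ and $X=X(z)$, we have $\langle N,X\rangle=\sum_g\varepsilon_gX_g\eta_{c_g}$.

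Call $g\in G_\ell$ heavy if $|X_g\eta_{c_g}|>\omega_\ell$. By (2.3), a heavy term has absolute value at most $X_g^2\eta_{c_g}^2/\omega_\ell\le2w_g\eta_{c_g}^2$. By (3.2), the heavy terms total at most $28$.

Replace the heavy terms by zero. By (P2), the terms of $G_\ell$ are then martingale differences bounded by $\omega_\ell$, with conditional variances summing to at most $\|X^{(\ell)}\|_F^2/d$. They depend on $z$ only through its $\ell$-profile. By Lemmas 1 and 3, with probability at least $1-d^{-10}$, their sum is at most
$$16\|X^{(\ell)}\|_F^2+2C_0\omega_\ell H_\ell$$
for all $z$ and $\ell$. Hence $\langle N,X(z)\rangle\le C$ on $\mathcal N_2$.

Apply Lemma 2 to $uv^\top$, where $u,v$ are leading singular vectors of $N$. The approximation error has rank at most three, so $\|N\|\le4C+\frac{\sqrt3}{20}\|N\|$. $\square$

We call $U$ a *second-order critical point* if, for every $\Delta$, the function $t\mapsto f(U+t\Delta)$ has zero first derivative and nonnegative second derivative at $t=0$. This includes all local and global minimizers.

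**Theorem 3.** *Use the matching frame over $\mathbb R$ or $\mathbb C$, with $r\in[d]$ and $n\ge C_1rd$. Let $\eta$ be any noise vector independent of the frame. With probability at least $1-2d^{-10}$, for every $U_0\in\mathbb K^{d\times r}$ and every second-order critical point $U$ of (1.2),*
$$\|UU^*-U_0U_0^*\|_F\le C_2\|\eta\|\frac{\sqrt{rd}}n.$$

*Proof.* For $X\in\mathcal H_d$, we have $\mathcal A(X)=\sqrt{n/s}\,\mathcal B(X^{\mathcal R}+X^{\mathcal I})$. The real matrix $X^{\mathcal R}+X^{\mathcal I}=((1-\mathbf i)X)^{\mathcal R}$ has the same Frobenius norm as $X$ and at most twice its rank. Theorem 1, applied with rank $\min\{4r,d\}$, gives
$$0.9n\|X\|_F^2\le\|\mathcal A(X)\|^2\le1.1n\|X\|_F^2\qquad(X\in\mathcal H_d,\ \operatorname{rank}X\le2r).\tag{3.9}$$
Assume also the conclusion of Theorem 2. The rest is the deterministic argument of Ge, Jin and Zheng [7], written out to cover the complex case.

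Multiply $U_0$ on the right by a unitary matrix so that $U^*U_0\succeq0$. Put
$$\Delta=U-U_0,\quad P=U+U_0,\quad X_1=UU^*-U_0U_0^*,\quad X_2=\Delta\Delta^*.$$
Then $X_1=\frac12(P\Delta^*+\Delta P^*)$, the matrix $\Delta^*P$ is self-adjoint, and $P^*P\succeq\Delta^*\Delta$. Therefore
$$2\|X_1\|_F^2=\operatorname{Tr}(P^*P\Delta^*\Delta)+\operatorname{Tr}\big((\Delta^*P)^2\big)\ge\|X_2\|_F^2.$$

Let $b_1=\mathcal A(X_1)$ and $b_2=\mathcal A(X_2)$. Since $U\Delta^*+\Delta U^*=X_1+X_2$, the derivatives of $f$ along $\Delta$ are
$$f'=\langle b_1-\eta,b_1+b_2\rangle,\qquad f''=\|b_1+b_2\|^2+2\langle b_1-\eta,b_2\rangle.$$
Using (3.9) and $\|4X_1+2X_2\|_{nu}\le6\sqrt{2r}\,\|X_1\|_F$, we obtain
$$0\le f''-4f'=\|b_2\|^2-3\|b_1\|^2+\langle\eta,4b_1+2b_2\rangle\le-\frac n2\|X_1\|_F^2+6\sqrt{2r}\,\Big\|\sum_k\eta_kA_k\Big\|\,\|X_1\|_F.$$
Theorem 2 now gives the claim. $\square$

**Remark 2.** Suppose $\eta$ is random, independent of the frame, and $\mathbb E\|\eta\|^2\le n\sigma^2$. By Markov's inequality, the error is at most $C_2u\sigma\sqrt{rd/n}$ with probability at least $1-u^{-2}-2d^{-10}$. As with the dense frame, the noise may be biased and correlated.

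### 3.3 Matching Frame v.s. Rank-1 and Dense Frames

The matching frame is specified by $sd^2\le nd/5$ colors and signs. One evaluation of $f$ and its gradient costs $O(rd^2+sd^2)=O(nd)$ operations. Direct evaluation costs $O(nrd)$ for the rank-1 frame and $O(nd^2)$ for the dense one.

We now show that no frame can be substantially sparser. Part (a) adapts the counting argument used for sparse vectors in [3, 18].

**Theorem 4.** *Let $A_1,\dots,A_n\in\mathcal H_d$ be any frame with $\frac n2\|X\|_F^2\le\|\mathcal A(X)\|^2\le2n\|X\|_F^2$ for all $X\in\mathcal H_d$ of rank at most $2r$.*

*(a) If $n\le d^2/16$, then $\sum_k\operatorname{nnz}(A_k)\ge rd^2/16$. When also $n=O(rd)$, the average matrix therefore has $\Omega(d)$ nonzero entries.*

*(b) Let $n$ be arbitrary. Suppose that for every $x_0\in\mathbb K^d$ and every $\eta\in\{e_1,\dots,e_n\}$, some ERM solution of NGPR satisfies $\|\widehat x\widehat x^*-x_0x_0^*\|_F\le\gamma\sqrt d/n$. Then*
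$$\frac1n\sum_k\operatorname{nnz}(A_k)\ge\frac1n\sum_k\operatorname{rank}(A_k)\ge\frac d{16\gamma^2}.$$

*Proof.* The standard orthonormal basis of the real vector space $\mathcal H_d$ has at least $d^2/2$ elements, each of rank at most two. Let $M$ be the matrix of $\mathcal A/\sqrt n$ in this basis. Then
$$\frac1n\sum_k\|A_k\|_F^2=\|M\|_F^2\ge\frac{d^2}4,\qquad\operatorname{nnz}(M)\le\sum_k\operatorname{nnz}(A_k).\tag{3.10}$$

(a) A combination of $r$ basis elements has rank at most $2r$. So any $r$ entries in a row of $M$ have squares summing to at most $2$. In particular, every entry outside the $r$ largest in its row has square at most $2/r$. Thus $d^2/4\le2n+\frac2r\operatorname{nnz}(M)$, which gives the claim.

(b) Let $\eta=e_k$ and $\widehat X=\widehat x\widehat x^*$. Stationarity under rescaling of $\widehat x$ gives
$$|\langle A_k,\widehat X\rangle|=|\langle\mathcal A(\widehat X-x_0x_0^*),\mathcal A(\widehat X)\rangle|\le2\gamma\sqrt d\,\|\widehat X\|_F.$$
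Take $x_0=Tu$ with $\|u\|=1$, and let $T\to\infty$. Then $\widehat X/T^2\to uu^*$, so $|u^*A_ku|\le2\gamma\sqrt d$. Hence $\|A_k\|_F^2\le4\gamma^2d\operatorname{rank}(A_k)$, and (3.10) finishes the proof. $\square$

Since $\|B_k\|\le1$ for every $k$, the proof of Theorem 3 shows that the matching frame meets the hypothesis of (b) with $\gamma=O(1)$ whenever (3.9) holds. Both parts of Theorem 4 are therefore sharp up to constants.

## 4 Concluding Remarks

Among frames with the RIP, the guarantee (1.3) forces average rank of order $d$, but it does not force dense matrices. Matrices with $O(d)$ nonzero entries attain it with the optimal order of measurements, at the storage cost of a rank-1 frame.

Our results are weaker than those for dense frames in two respects. The failure probability is polynomially rather than exponentially small in $d$. Also, reaching isometry constant $\delta$ takes $O(rd\,\delta^{-2}\log(2/\delta))$ measurements in Theorem 1, against $O(rd\,\delta^{-2})$ for Gaussian frames. The second loss does not affect Theorem 3, where $\delta$ is a constant, and we do not know whether it is necessary.

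## A The Multiscale Net

*Proof of Lemma 2.* By the singular value decomposition, $X=\sqrt r\,UV^\top$ with $U,V\in\mathbb R^{d\times r}$ and $\|U\|_F,\|V\|_F\le1$. Put $\epsilon=1/20$. Round each entry of $U$ and $V$, independently and without bias, to an adjacent point of $\frac\epsilon{\sqrt{rd}}\mathbb Z$. Call the results $\widetilde U,\widetilde V$.

Each rounding error has variance at most $\epsilon^2/(4rd)$, so
$$\mathbb E\|\sqrt r\,\widetilde U\widetilde V^\top-X\|_F^2\le\frac{\epsilon^2}4+\frac{\epsilon^2}4+\frac{\epsilon^4}{16}\le\epsilon^2.$$
Fix an outcome with error at most $\epsilon$, and let $z$ consist of the rows of $\widetilde U/2$ and $\widetilde V/2$. Then $\sum_a\|z_a\|^2\le(1+\epsilon)^2/2\le1$ and $\|X(z)\|_F\le(1+\epsilon)/4$, so $z\in\mathcal N_r$. $\square$

*Proof of Lemma 3.* The first claim follows from (2.2), from $\sum_{\ell\ge m}(1+\ell-m)\omega_\ell\le2\omega_m$, and from $\sum_\ell R_\ell^{-1}\le1$.

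In a pattern, each line is either absent or has a level $m\le\ell$. By (2.1),
$$\sum_{\ell\text{-patterns}}\ \prod_{a:\,\ell_a\le\ell}R_\ell^{-14(1+\ell-\ell_a)}\le\Big(1+\sum_{m\le\ell}R_m^{-2}\Big)^{2d}\le e^{4d/R_\ell^2}\le e^{1/(\omega_\ell R_\ell)}.$$
The term $1/(\omega_\ell R_\ell)$ in $H_\ell$ cancels this factor. The term $1+\ell$ contributes $R_\ell^{-14(1+\ell)}\le R_0^{-14}\le(4d)^{-14}$. This proves the bound for patterns.

If $\ell_a=m$, then $40\sqrt{rd}\,z_a$ is an integer vector of norm at most $20\sqrt{rR_m}$. By comparing volumes, there are at most $(C\sqrt{R_m})^r\le R_\ell^{C_1r(1+\ell-m)}$ such vectors. So each pattern extends to at most $R_\ell^{C_1rH_\ell}$ profiles, and we may take $C_0=C_1+14$. $\square$

## B Proof of Lemma 4

Any $F$ splits into five sets that each contain at most $2d$ colors of every palette. It suffices to treat such sets.

Call $h\in\mathbb R^n$ *$\ell$-admissible* if its support has this property and its nonzero entries have the form $h_k=\pm2^{-m_k}$, with integers $m_k\le\ell$. We will bound
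$$I_\ell(h,z)=\sum_{g\in G_\ell}\varepsilon_gX_gh_{c_g}=\sum_kh_kD_k^{(\ell)}$$
uniformly over $\ell$, admissible $h$ and $z\in\mathcal N_r$. A union bound over profiles would cost an extra factor $r$ here. We instead compare every $z$ with one sequence of predictions that depends only on its pattern.

**Step 1: a convex relaxation.** Fix $\ell$, an admissible $h$, and an $\ell$-pattern with set of lines $J$. For $g=(i,j,t)\in G_\ell$, put $p_g=\sqrt{r\omega_\ell w_g}$. For $Z\in\mathbb R^{J\times J}$, let $Z_g$ be the entry indexed by the lines $i$ and $j$. Define the compact convex set
$$\mathcal Z=\big\{Z\succeq0:\ Z_{aa}\le1\ \ (a\in J),\quad|p_gZ_g|\le2^{-\ell}\ \ (g\in G_\ell)\big\}.$$
If $z$ has the given pattern, the Gram matrix $Z$ of $(2^{\ell_a}z_a)_{a\in J}$ satisfies $X_g=p_gZ_g$. By (2.3), it belongs to $\mathcal Z$.

Put $\rho=r\omega_\ell$ and $\Sigma_\ell=\sum_{g\in G_\ell}w_gh_{c_g}^2$. Call $g$ *heavy* if $p_g|h_{c_g}|>\rho$. A heavy term of $I_\ell$ has absolute value at most $p_g^2h_{c_g}^2/\rho=w_gh_{c_g}^2$. So the heavy terms total at most $\Sigma_\ell$.

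**Step 2: exposure in rounds.** Let $q_0=\ell-\log_2r$. Partition the support of $h$ into
$$F_{q_0}=\{k:m_k\le q_0\},\qquad F_q=\{k:m_k=q\}\quad(q_0<q\le\ell).$$
Run through the pairs $u=(q,g)$, with $q_0\le q\le\ell$ and $g\in G_\ell$, in lexicographic order. The steps with a given $q$ form *round $q$*. At step $u$, reveal whether $c_g\in F_q$ and, if so, reveal $c_g$ and $\varepsilon_g$. Set
$$\xi_u=\varepsilon_gp_gh_{c_g}\,\mathbb 1(c_g\in F_q,\ g\text{ is not heavy}),\qquad\theta_q=2^{-\ell-q},$$
and write $Z_u$ for $Z_g$. For every $Z\in\mathcal Z$,
$$|\xi_uZ_u|\le\theta_q.\tag{B.1}$$
For $q>q_0$, this follows from $|p_gZ_g|\le2^{-\ell}$. For $q=q_0$, it follows from $|Z_g|\le1$ and $\theta_{q_0}=\rho$.

If $c_g$ was revealed in an earlier round, then $\xi_u=0$. Otherwise (P2) applies with the set $\bigcup_{q'<q}F_{q'}$. In both cases,
$$\mathbb E[\xi_u\mid\text{past}]=0,\qquad\mathbb E[\xi_u^2\mid\text{past}]\le v_u:=\frac{p_g^2}d\sum_{k\in F_q\cap K_t}h_k^2.\tag{B.2}$$
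Put $\beta_u=R_\ell v_u/\theta_q$. These numbers are deterministic.

**Step 3: a pathwise inequality.** This step is the regularized form of the follow-the-leader argument (see [5, 13]). Number the steps $1,2,\dots$, and define
$$\Psi_u(Z)=\rho\log\det(I+Z)+\sum_{u'\le u}\big(\xi_{u'}Z_{u'}-\beta_{u'}Z_{u'}^2\big).$$
The strictly concave function $\Psi_{u-1}(Z)-\beta_uZ_u^2$ has a unique maximizer on $\mathcal Z$. Let $\pi_u$ be the value of $Z_u$ at this maximizer. It is determined before step $u$.

Let $N=I+Z$ with $Z\in\mathcal Z$, and let $\Delta$ be symmetric. The second derivative of $\log\det$ at $N$ along $\Delta$ is $-\|N^{-1/2}\Delta N^{-1/2}\|_F^2$. By Cauchy–Schwarz,
$$|\Delta_{ab}|\le\sqrt{N_{aa}N_{bb}}\,\|N^{-1/2}\Delta N^{-1/2}\|_F\le2\|N^{-1/2}\Delta N^{-1/2}\|_F.$$
Taylor expansion about the maximizer therefore gives, for all $Z\in\mathcal Z$,
$$\Psi_{u-1}(Z)-\beta_uZ_u^2\le\max_{\mathcal Z}\Psi_{u-1}-\beta_u\pi_u^2-\frac\rho8(Z_u-\pi_u)^2.$$
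Adding $\xi_uZ_u$ and maximizing, we find
$$\max_{\mathcal Z}\Psi_u\le\max_{\mathcal Z}\Psi_{u-1}+\xi_u\pi_u-\beta_u\pi_u^2+2\xi_u^2/\rho.$$

On $\mathcal Z$ we have $0\le\log\det(I+Z)\le|J|\le H_\ell$. Also $\sum_u\xi_u^2/\rho\le\Sigma_\ell$, because each triple contributes in at most one round. Summing over $u$ gives, for every $Z\in\mathcal Z$,
$$\sum_u\xi_uZ_u\le\sum_u\beta_uZ_u^2+\rho H_\ell+2\Sigma_\ell+\sum_qM_q,\qquad M_q:=\sum_{u\text{ in round }q}(\xi_u\pi_u-\beta_u\pi_u^2).$$

Now take $Z$ to be the Gram matrix from Step 1. Since $\theta_q\ge\omega_\ell$, (2.1) gives $\sum_u\beta_uZ_u^2\le16\|h\|^2\|X^{(\ell)}\|_F^2$. Restoring the heavy terms, we obtain for every $z$ with the given pattern
$$I_\ell(h,z)\le16\|h\|^2\|X^{(\ell)}\|_F^2+r\omega_\ell H_\ell+3\Sigma_\ell+\sum_qM_q.\tag{B.3}$$

**Step 4: the union bound.** By (B.1), (B.2) and Lemma 1, applied to the differences $\xi_u\pi_u$,
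$$\mathbb P(M_q>\theta_qx)\le R_\ell^{-x}.$$
For given $\ell$ and $q$, the random variable $M_q$ is specified by the pattern and by the restriction $h^{\le q}$ of $h$ to $\{k:m_k\le q\}$. It involves neither the vectors $z_a$ nor the smaller entries of $h$. We take
$$x=x_q:=14H_\ell+3\Lambda\sum_{k:\,m_k\le q}(1+\ell-m_k)+\frac{8r}{\omega_qR_q}.$$

By (2.1) and $\Lambda=\log(s/r)\ge1$, we have $R_\ell^{-3\Lambda(1+\ell-m)}\le\frac rsR_m^{-2}$. Each entry of $h^{\le q}$ is either zero or given by a sign and an integer $m\le q$. Since $n\le10sd$,
$$\sum_{h^{\le q}}\ \prod_{k:\,m_k\le q}R_\ell^{-3\Lambda(1+\ell-m_k)}\le\Big(1+\frac{2r}s\sum_{m\le q}R_m^{-2}\Big)^n\le e^{30rd/R_q^2}\le e^{8r/(\omega_qR_q)}.$$
The last term of $x_q$ cancels this factor, and Lemma 3 handles the sum over patterns. There are at most $(4d)^2$ pairs $(\ell,q)$. Hence, with probability at least $1-(4d)^{-12}$, we have $M_q\le\theta_qx_q$ for all $\ell$, $q$, patterns and admissible $h$.

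On this event, summing the geometric series in $q$ gives
$$\sum_qM_q\le28r\omega_\ell H_\ell+6\Lambda\sum_{k\in\operatorname{supp}h}(1+\ell-m_k)2^{-\ell-m_k}+\frac{16r}{R_\ell}.\tag{B.4}$$

**Step 5: summing over blocks.** Let $z$, $F$ and $(m_k)$ be given, and put $\sigma=\sum_{k\in F}4^{-m_k}$. For each $\ell$, set
$$h_k^{(\ell)}=2^{-m_k}\operatorname{sign}(D_k^{(\ell)})\quad\text{if }k\in F\text{ and }m_k\le\ell,$$
with $\operatorname{sign}(0)=1$, and set $h_k^{(\ell)}=0$ otherwise. This vector is $\ell$-admissible, and the left side of (3.3) equals $\sum_\ell I_\ell(h^{(\ell)},z)$.

We sum (B.3) and (B.4) over $\ell$, using three facts:

- $\|h^{(\ell)}\|^2\le\sigma$ and $\sum_\ell\|X^{(\ell)}\|_F^2\le1$;
- $\sum_\ell\Sigma_\ell\le14\sigma$ by (3.2), and $\sum_\ell\omega_\ell H_\ell\le C$ by Lemma 3;
- $\sum_{\ell\ge m}(1+\ell-m)2^{-\ell-m}\le4\cdot4^{-m}$ and $\sum_\ell R_\ell^{-1}\le1$.

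The result is
$$\sum_\ell I_\ell(h^{(\ell)},z)\le16\sigma+42\sigma+24\Lambda\sigma+Cr\le C(r+\Lambda\sigma).$$
Adding the bounds for the five parts of a general set $F$ proves (3.3). $\square$
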